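# COMPETING WITH COUNTABLY MANY CONSISTENT BAYES ERROR ESTIMATES AT EVERY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Every estimate of the Bayes error converges arbitrarily slowly for some distribution, and there is no ground truth against which estimates can be validated. We show that universally consistent estimates can nevertheless be combined. Given countably many of them and countably many rates, a single universally consistent estimate attains, at every fixed distribution, each listed rate that some competitor attains there. For strongly consistent competitors and almost sure error, the price is a factor 2. For mean error, it is a factor of order $\log n$ in the sample size and an additive $O(1/n)$. Neither factor can be improved, and the set of rates cannot be enlarged even to all powers of $n$. Among finitely many consistent estimates, one whose mean error is eventually smallest by a constant factor can be identified from the data, however slowly they all converge. These combination and selection results hold for any bounded real functional.

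**INDEX TERMS.** Bayes error, nonparametric estimation, estimator selection, adaptation, individual rates of convergence, lower bounds.

## 1. Introduction.

Let $D_n$ consist of $n$ independent copies of a pair $(X,Y)$ with distribution $P$ on $\mathbb R^d\times\{0,1\}$, and let $L^*=L^*(P)=\inf_g\mathbf P\{g(X)\ne Y\}$ be the Bayes error. An *estimate* is a sequence $\phi$ of measurable functions $\phi_n(D_n)\in[0,1/2]$. Its *mean error* is
$$r_n(\phi)=\mathbf E|\phi_n-L^*|.$$
We call $\phi$ *consistent* if $\phi_n\to L^*$ in probability for **every** $P$, and *strongly consistent* if the convergence is almost sure for every $P$. Strongly consistent estimates exist: take the hold-out error of a strongly universally consistent rule (Devroye, Györfi and Lugosi, 1996). A *rate* is a positive sequence tending to zero. Constants in $O(\cdot)$ may depend on $P$ and, in almost sure statements, on the sample path.

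Antos, Devroye and Györfi (1999) proved that for each estimate and each rate $a$, some distribution makes $r_n(\phi)\ge a_n$ infinitely often. They concluded that no method of estimating $L^*$ can be claimed to be superior across all distributions. Later work obtained fast estimates under particular assumptions, such as a finite alphabet (Jiao et al., 2017) or smooth densities (Noshad, Xu and Hero, 2019).

This leaves a choice among many methods, each fast on a different set of distributions. Classifiers can be compared on a test sample, but comparing estimates of $L^*$ seems to require $L^*$ itself. Benchmarks therefore use indirect devices such as injected label noise (Renggli et al., 2021; see also Ushio, Ishida and Sugiyama, 2026).

Our main result is that consistency alone can replace the missing ground truth.

**THEOREM 1.** *Let $\phi^1,\phi^2,\ldots$ be consistent estimates, and let $\mathcal A$ be a countable set of rates.*

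*(a) If all $\phi^k$ are strongly consistent, there is a strongly consistent estimate $\phi^*$ such that for every $P$, every $k$ and every $a\in\mathcal A$, almost surely,*
$$\limsup_n\frac{|\phi^*_n-L^*|}{a_n}\le 2\,\limsup_n\frac{|\phi^k_n-L^*|}{a_n}.\tag{1}$$

*(b) Put $s(n)=\lfloor n/\lceil 8\log n\rceil\rfloor$. There is a consistent estimate $\phi^*$ such that for every $P$, every $k$ and every $a\in\mathcal A$,*
$$r_n(\phi^k)=O(a_n)\quad\text{implies}\quad r_n(\phi^*)=O\big(a_{s(n)}+1/n\big).$$

The list may contain every consistent estimate that has a finite description in a fixed formal language. Nothing need be known about the biases or variances of its members, or about where they are fast.

If $\mathcal A$ contains $n^{-\alpha}$ for all rational $\alpha>0$, then (b) matches every real exponent $\alpha\in(0,1]$. That is, wherever some competitor has mean error at most $n^{-\alpha+o(1)}$, so does $\phi^*$. We also obtain adaptation over models that need not be nested or convex.

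**COROLLARY.** *Let $\mathcal G_1,\mathcal G_2,\ldots$ be weakly closed sets of distributions whose minimax errors $R_n(\mathcal G_i)=\inf_\phi\sup_{P\in\mathcal G_i}r_n(\phi)$ tend to zero. There is a consistent estimate with mean error $O(R_{s(n)}(\mathcal G_i)+1/n)$ at each $P\in\mathcal G_i$, for every $i$.*

The factor 2, the logarithm and the countability of $\mathcal A$ are all necessary, already for two competitors.

**THEOREM 2.** *Let $0<\alpha<\beta<1/2$.*

*(a) There are two strongly consistent estimates for which no estimate satisfies (1) at every $P$ with $a_n=n^{-\alpha}$ and a constant smaller than 2.*

*(b) There are consistent estimates $\phi,\psi$ with the following property. If an estimate $\phi^*$ has $r_n(\phi^*)=O(n^{-\beta})$ wherever $r_n(\psi)=O(n^{-1/2})$, then at some $P$,*
$$r_n(\phi)=O(n^{-\alpha})\qquad\text{and}\qquad\limsup_n\frac{r_n(\phi^*)}{(\log n/n)^{\alpha}}>0.$$

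*(c) Let $\mathcal A\subset(0,\infty)^{\mathbb N}$ be a Borel set of nonincreasing rates with $\sqrt n\,a_n$ nondecreasing. Suppose that $\mathcal A$ contains $n^{-1/2}$ and remains uncountable when rates of the same order are identified. Then there are two strongly consistent estimates such that, for every estimate $\phi^*$, there are $P$ and $a\in\mathcal A$ for which one of the two has error $O(a_n)$ almost surely and $\phi^*$ does not.*

Part (c) applies, for example, to $\{n^{-\gamma}:0<\gamma\le1/2\}$. Together with Theorem 1(a), it shows that such a Borel family of rates can always be matched if and only if it contains countably many orders.

For a finite list, rates can be dispensed with at any distribution where the competitors have a definite ranking. This includes distributions at which all of them are extremely slow.

**THEOREM 3.** *Let $\phi^1,\ldots,\phi^K$ be consistent. There is an index $k_n=k_n(D_n)$ with the following property. Let $P$ be any distribution, and let $B$ be a nonempty set of indices such that, for some $\epsilon>0$ and all large $n$,*
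$$r_n(\phi^k)<(1-\epsilon)\,r_n(\phi^l)\qquad(k\in B,\ l\notin B).$$
*Then $\mathbf P\{k_n\notin B\}\le\exp(-n^{1/4})$ for all large $n$. In particular, if the numbers $r_{n,k}=r_n(\phi^k)$ are positive and their pairwise ratios have limits in $[0,\infty]$, then $r_{n,k_n}/\min_k r_{n,k}\to1$ almost surely.*

No estimate can match *all* consistent estimates. By the theorem of Antos, Devroye and Györfi it is slow at some $P$, and Lemma 2 below, with $\mathcal G=\{P\}$, gives a consistent estimate that is fast there. In this sense their conclusion stands.

For bounded densities, however, a qualitative comparison with all competitors is possible. Partition $[0,1]^d$ into $2^{dk}$ equal cubes, where $k=k(n)$ is the largest integer with $2^{dk}\le\sqrt n$. The *histogram estimate* $h_n$ is the sum over the cubes of the smaller class count, divided by $n$.

**THEOREM 4.** *Let $\mathcal P$ be any set of distributions under each of which $X$ has a bounded density supported in $[0,1]^d$. If some consistent estimate has mean error $O(a_n)$ at every $P\in\mathcal P$ for one rate $a$, then $h$ has mean error $O(b_n)$ at every $P\in\mathcal P$ for one rate $b$.*

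The closest earlier method is that of Lepskii (1990), in the form of intersecting intervals given by Goldenshluger and Nemirovski (1997). It requires an ordered family with known bounds on the stochastic errors. Cai and Low (2005) treat adaptation for linear functionals over convex classes. Logarithmic penalties for adaptation are due to Lepskii, and our proof of Theorem 2(b) uses the change of measure of Brown and Low (1996). Brown, Low and Zhao (1997) study fixed-distribution asymptotics in particular function classes.

Arbitrary density estimates can be combined with factors 3 and 2 (Devroye and Lugosi, 2001; Bousquet, Kane and Moran, 2019), but there the empirical measure supplies comparisons of known accuracy. We know of no earlier counterpart of Theorem 1 that assumes only consistency. Unlike the minimax and density results just cited, ours are not uniform in $P$.

Several other ingredients are borrowed. Keeping the first unrefuted hypotheses in a list goes back to Gold (1967), Cover (1973) and Dembo and Peres (1994). Delahaye (1981) studied selection among convergent numerical sequences. Block medians come from Nemirovsky and Yudin (1983). Hall (1990) and Bertail, Politis and Romano (1999) assess an estimate by running it on smaller samples. The topological viewpoint in Theorem 4 is that of Le Cam and Schwartz (1960). The randomly labeled blocks in Section 3 are those of Antos, Devroye and Györfi.

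## 2. Proof of Theorem 1.

Attach shrinking error bars to a consistent estimate. If one bar misses $L^*$, then it is disjoint from all sufficiently late bars. A false claim of accuracy therefore refutes itself in finite time. We list all such claims and let earlier surviving claims constrain later ones.

Both parts use the following operation. Its inputs are a number $y$, compact intervals $I_1,\ldots,I_n$, and a set of *accepted* indices. Call $j$ *usable* if it is accepted and $I_j\subset[y-1/j,\,y+1/j]$. Start with $J=\mathbb R$. Go through the usable indices in increasing order, replacing $J$ by $J\cap I_j$ whenever this intersection is nonempty. Take the point of the final $J$ nearest to $y$, and project it onto $[0,1/2]$. Call the result $y^*$.

**LEMMA 1.** *Let $j\le n$, and suppose that $L^*\in I_i$ for every accepted $i\le j$. Then $|y^*-L^*|\le|I_i|$ for every usable $i\le j$, where $|I_i|$ denotes length. Moreover,*
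$$|y^*-L^*|\le\max_{i\le j}|I_i|+|y-L^*|+1/j.\tag{2}$$

*Proof.* Through step $j$, the set $J$ contains $L^*$, so no usable interval is skipped. The final $J$ thus lies in every usable $I_i$ with $i\le j$, which gives the first assertion. If there is no such interval, then either $J=\mathbb R$ or $J\subset[y-1/j,y+1/j]$. In both cases the chosen point is within $1/j$ of $y$. Projection does not increase the distance to $L^*$. ∎

**Part (a).** Enumerate by $j=1,2,\ldots$ all quadruples $(k,a,c,N)$, where $a\in\mathcal A$, $c>0$ is rational, and $k,N\ge1$ are integers. Put
$$I_{j,n}=[\phi^k_n-ca_n,\ \phi^k_n+ca_n].$$
Accept $j$ at time $n$ if $n\ge N$ and $\bigcap_{m=N}^nI_{j,m}\ne\emptyset$. Let $\phi^*_n$ be the result of the operation with these intervals and $y=\phi^1_n$.

Fix a sample path on which $\phi^k_n\to L^*$ for all $k$. For each $j$, both endpoints of $I_{j,n}$ tend to $L^*$. Call $j$ *true* if $L^*\in I_{j,m}$ for all $m\ge N$. A true index is usable for all large $n$. If $j$ is not true, some $I_{j,m}$ with $m\ge N$ has positive distance from $L^*$, so $j$ is rejected for all large $n$.

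Hence, for every fixed $j$, the hypothesis of Lemma 1 holds eventually. By (2), $\limsup|\phi^*_n-L^*|\le1/j$ for every $j$, which proves strong consistency.

Now let $c$ be a rational number exceeding $\limsup|\phi^k_n-L^*|/a_n$. Then $(k,a,c,N)$ is true for some $N$, and Lemma 1 gives $|\phi^*_n-L^*|\le2ca_n$ for all large $n$. Taking the infimum over $c$ proves (1).

**Part (b).** We define $\phi^*_n$ for large $n$. Split $D_n$ into $m=\lceil8\log n\rceil$ blocks of size $s(n)$, discarding any remainder. Let $\bar\phi^k_n$ be a median of the $m$ values of $\phi^k_{s(n)}$. By Hoeffding's inequality, for every $x\ge0$,
$$\mathbf P\{|\phi^k_{s(n)}-L^*|>x\}\le\tfrac14\quad\Longrightarrow\quad\mathbf P\{|\bar\phi^k_n-L^*|>x\}\le e^{-m/8}\le\tfrac1n.\tag{3}$$
Enumerate by $j$ the triples $(k,a,c)$ with $a\in\mathcal A$ and $c$ a positive integer, and put
$$I_{j,n}=[\bar\phi^k_n-ca_{s(n)},\ \bar\phi^k_n+ca_{s(n)}].$$

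To decide acceptance, split $D_n$ a second time, into $N=\lfloor\sqrt n\rfloor$ blocks of size $N$. For each $s\le N$, evaluate $\phi^k_s$ on the first $s$ observations of each block. Accept $j$ if there is a single number $x$ such that, for every $s\le N$, at least $4N/5$ of these values lie within $ca_s$ of $x$. This event is measurable, since only finitely many interval endpoints need be tried for $x$. Let $\phi^*_n$ be the result of the operation with $y=\bar\phi^1_n$.

Fix $P$ and set
$$p_j=\sup_s\mathbf P\{|\phi^k_s-L^*|>ca_s\}.$$
For fixed $j$, each of the following conclusions holds with probability $1-O(1/n)$.

(i) *If $p_j\le1/4$, then $L^*\in I_{j,n}$.* This is (3).

(ii) *If $p_j>1/4$, then $j$ is rejected.* Choose $s$ and $\gamma>0$ such that the event
$$|\phi^k_s-L^*|>ca_s+\gamma$$
has probability greater than $1/4$. By consistency, choose $t$ such that the event
$$|\phi^k_t-L^*|+ca_t\le\gamma$$
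also has probability greater than $1/4$. Except with probability $2e^{-N/200}$, each event occurs in more than $N/5$ blocks. A number $x$ witnessing acceptance would then be within $ca_s$ of a value satisfying the first event, giving $|x-L^*|>\gamma$. It would also be within $ca_t$ of a value satisfying the second, giving $|x-L^*|\le\gamma$. So no such $x$ exists.

(iii) *If $p_j\le1/10$, then $j$ is usable.* The choice $x=L^*$ witnesses acceptance except with probability $Ne^{-N/50}$. For large $n$, consistency and (3) put both $\bar\phi^k_n$ and $\bar\phi^1_n$ within $1/(3j)$ of $L^*$, except with probability $2/n$. Also $ca_{s(n)}\le1/(3j)$ eventually.

By (i) and (ii), the hypothesis of Lemma 1 holds for each fixed $j$ with probability $1-O(1/n)$. Consistency follows from (2).

If $r_n(\phi^k)=O(a_n)$, Markov's inequality supplies a $c$ for which the triple $(k,a,c)$ has $p_j\le1/10$. By (iii) and Lemma 1,
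$$\mathbf P\{|\phi^*_n-L^*|>2ca_{s(n)}\}=O(1/n).$$
The error is bounded by $1/2$, so (b) follows. ∎

The Corollary and the lower bounds require a way to make a model-based estimate consistent everywhere.

**LEMMA 2.** *Let $\mathcal G$ be weakly closed, and suppose $\phi_n\to L^*$ in probability (almost surely) at every $P\in\mathcal G$. There is a consistent (strongly consistent) estimate that, at every $P\in\mathcal G$, differs from $\phi_n$ with probability at most $e^{-\sqrt n/2}$.*

*Proof.* Metrize weak convergence by $\rho(P,Q)=\sum_{i\ge1}2^{-i}|\int f_i\,d(P-Q)|$, with suitable continuous $f_i$ taking values in $[0,1]$. The empirical measure $P_n$ satisfies $\mathbf E\rho(P_n,P)\le1/(2\sqrt n)$. The bounded difference inequality then gives
$$\mathbf P\{\rho(P_n,P)>n^{-1/4}\}\le e^{-\sqrt n/2}.$$
Use $\phi_n$ if $\rho(P_n,\mathcal G)\le n^{-1/4}$, and a fixed strongly consistent estimate otherwise. If $P\notin\mathcal G$, then $\rho(P,\mathcal G)>0$, so almost surely the second estimate is used for all large $n$. ∎

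For the Corollary, choose for each $i$ an estimate with mean error at most $a^i_n=R_n(\mathcal G_i)+2^{-n}$ on $\mathcal G_i$. Apply Lemma 2, and then Theorem 1(b) with the rates $a^i_n+e^{-\sqrt n/2}$.

## 3. Proof of Theorem 2.

**A family of distributions.** One construction serves all three parts. Fix positive integers $M_1,M_2,\ldots$. To each binary word $w$ of length $j-1$, attach an integer $n_w\ge1$ and numbers $\delta_w,q_w>0$. Put $\mu_w=2\delta_w+M_jq_w$. We require
$$\delta_w\ge1/n_w,\qquad\mu_\emptyset\le1/4,\qquad\mu_{w0},\ \mu_{w1}\le n_w^{-3}.\tag{4}$$
For $\theta\in\{0,1\}^{\mathbb N}$, a subscript $j$ in place of $w$ refers to the word $\theta_1\cdots\theta_{j-1}$. It follows from (4) that
$$n_1\ge8,\qquad n_{j+1}\ge2n_j^3,\qquad\sum_j\mu_j\le\tfrac12,\qquad\sum_{i>j}\mu_i\le2n_j^{-3}.\tag{5}$$

Identify the nonnegative integers with a subset of $\mathbb R^d$, and reserve disjoint infinite sets of positive integers for stages $1,2,\ldots$. Stage $j$ consists of a *block* of $n_j^5$ equally likely points, with total mass $2\delta_j$, and of $M_j$ further points called *keys*. The keys have label 0, and their locations do not depend on $\theta$.

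- If $\theta_j=0$, labels in the block are fair coin flips, and every key has mass $q_j$.
- If $\theta_j=1$, labels in the block are given by a deterministic function $z_j$. One key $u_j$ has mass zero, and the others have mass $q_j$.

The remaining mass, at least $1/2$, is placed at the point 0 with label 0.

Let $\mathcal G$ be the family obtained from all choices of $\theta$, $z_j$ and $u_j$. Its Bayes errors are
$$L^*=\Lambda(\theta):=\sum_j(1-\theta_j)\delta_j.$$
There are finitely many choices at each stage, and the tail masses tend to zero uniformly. A diagonal argument shows that $\mathcal G$ is compact in total variation, hence weakly closed. Call a member *terminating* if $\theta$ has finitely many ones.

The next lemma says that an estimate that is very accurate at all terminating members misses almost the whole of $\delta_j$, infinitely often, at some other member.

**LEMMA 3.** *Let $\nu_w\le n_w^2$ be sample sizes, and put $\kappa_w=e^{2\nu_wq_w^2}(1+e^{\nu_wq_w}/M_j)$. Suppose that an estimate $\phi^*$ satisfies, at every terminating member and for every $\epsilon>0$,*
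$$\kappa_j\,\mathbf P\{|\phi^*_{\nu_j}-L^*|>\epsilon\delta_j\}\to0\qquad(j\to\infty).\tag{6}$$
*Then some member of $\mathcal G$ has indices $j_1<j_2<\cdots$ with $\theta_{j_i}=1$ and*
$$\mathbf P\big\{|\phi^*_{\nu_{j_i}}-L^*|\ge(1-1/i)\delta_{j_i}\big\}\ge1-1/i.\tag{7}$$

*Proof.* Let $P$ be terminating, and let $j$ exceed the positions of all its ones. Write $\nu=\nu_j$, $q=q_j$, and
$$A=\{|\phi^*_\nu-L^*(P)|>\epsilon\delta_j\}.$$
Probabilities of $A$ always refer to samples of size $\nu$.

For a key $u$ of stage $j$, obtain $P_u$ from $P$ by moving the mass of $u$ to 0. Let $Z_u$ be the likelihood ratio of a sample under $P_u$ with respect to $P$. If $p_0\ge1/2$ is the mass of 0 under $P$, then
$$\mathbf E_P Z_uZ_v=\big(1+q^2/p_0+q\,\mathbf 1_{\{u=v\}}\big)^\nu.$$
The average of the $Z_u$ therefore has second moment at most $\kappa_j$. By the Cauchy–Schwarz inequality, the average of $P_u(A)$ is at most $\sqrt{\kappa_jP(A)}$.

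Next obtain $P_{u,z}$ from $P_u$ by labeling block $j$ with the function $z$. For uniformly random $z$, samples from $P_{u,z}$ and $P_u$ can be coupled to agree unless a point of that block is repeated. A repetition has probability at most $\nu^2/n_j^5\le1/n_j$. Hence some pair $(u,z)$ satisfies
$$P_{u,z}(A)\le\sqrt{\kappa_jP(A)}+1/n_j.$$

Let $Q$ be *any* member of $\mathcal G$ whose first $j$ stages are those of $P_{u,z}$. By (5), the total variation distance between $Q$ and $P_{u,z}$ is at most $4n_j^{-3}$. The later stages contribute at most $n_j^{-3}\le\delta_jn_j^{-2}$ to $L^*(Q)$. Thus
$$Q(A)\le\sqrt{\kappa_jP(A)}+5/n_j,\qquad L^*(P)-L^*(Q)\ge(1-n_j^{-2})\delta_j.$$
Outside $A$, the error under $Q$ is at least $(1-\epsilon-n_j^{-2})\delta_j$. Take $\epsilon=1/(2i)$. By (6), we can choose $j=j_i$ so large that (7) holds for every such $Q$.

Start from $\theta=000\cdots$. At step $i$, choose $j_i>j_{i-1}$ in this way, fix the first $j_i$ stages, and complete $\theta$ with zeros to obtain the next terminating member. The member determined by all these steps satisfies (7) for every $i$. ∎

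**The competitors.** Attach a deadline $t_w\ge n_w$ to every word. Given $D_n$, start with the empty word. While the current word $w$, of length $j-1$, satisfies $n\ge t_w$, append 0 if all keys of stage $j$ have been observed, and append 1 otherwise. Let $\hat w$ be the word at which this stops, and put
$$\phi_n=\Lambda(\hat w111\cdots),\qquad\psi_n=\Lambda(\hat w000\cdots).$$
We check below that these estimates converge to $L^*$ on $\mathcal G$. Lemma 2 then makes them consistent everywhere, strongly so in parts (a) and (c), without affecting the error bounds we use. This modification is understood throughout.

In parts (a) and (c), take
$$M_j=2^{j^2},\qquad q_w=\frac{\log M_j}{n_w},\qquad t_w=(1+1/j)n_w,\qquad\nu_w=n_w.\tag{8}$$
Since $\nu_wq_w^2=q_w\log M_j\le\mu_w\le1/4$, we have $\kappa_w\le4$.

A bit equal to one is never misread. If $\theta_j=0$, the probability that some key is unseen at time $\lceil t_j\rceil$ is at most $M_je^{-q_jt_j}=2^{-j}$. By the Borel–Cantelli lemma this happens for only finitely many $j$, and the keys of those stages are eventually seen as well. So, almost surely, for all large $n$,
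$$\hat w=\theta_1\cdots\theta_{j-1},\qquad\text{where }t_{j-1}\le n<t_j.\tag{9}$$
Both estimates thus converge almost surely on $\mathcal G$. At a terminating member, $\psi_n=L^*$ for all large $n$, almost surely.

**Part (a).** Use (8). Let $n_j$ depend only on $j$, put $\delta_j=n_j^{-\alpha}$, and let $n_j$ grow fast enough for (4). The two competitors are $\psi$ and $(\phi+\psi)/2$. Under (9), $L^*$ lies between $\phi_n$ and $\psi_n$, and
$$\psi_n-\phi_n=\sum_{i\ge j}\delta_i\le(1+o(1))\,n^{-\alpha}.$$
Consequently, at every member of $\mathcal G$,
$$\limsup_n n^\alpha\big|(\phi_n+\psi_n)/2-L^*\big|\le\tfrac12\quad\text{almost surely}.$$

Suppose $\phi^*$ satisfies (1) with a constant $C$ in place of 2. Comparison with $\psi$ gives $n^\alpha|\phi^*_n-L^*|\to0$ almost surely at every terminating member, which implies (6). Lemma 3 produces a member at which the events in (7) occur infinitely often with probability one. There,
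$$1\le\limsup_n n^\alpha|\phi^*_n-L^*|\le C/2,$$
so $C\ge2$.

**Part (b).** Take $M_j=1$, $q_j=1/n_j$ and $\delta_j=n_j^{-\alpha}$, with $n_j$ depending only on $j$ and growing fast enough for (4). A bit read at time $n$ is wrong with probability at most $e^{-n/n_j}$. Each competitor therefore has mean error at most
$$\sum_j\delta_j\big(\mathbf 1_{\{n<t_j\}}+e^{-n/n_j}\big),$$
which tends to zero for either choice of deadlines below.

Define $\phi$ with $t_j=n_j$. Since $n_{j+1}\ge2n_j$, throughout $\mathcal G$ we have
$$r_n(\phi)\le(e+1)\,n^{-\alpha}\sum_j(n/n_j)^\alpha e^{-n/n_j}=O(n^{-\alpha}).$$
Define $\psi$ with $t_j=n_j^2$. At a terminating member and for large $n$, it errs only if a bit with $n_j\le\sqrt n$ is misread. Hence $r_n(\psi)\le\sqrt n\,e^{-\sqrt n}$ there.

Put $\gamma=(\beta-\alpha)/2$ and $\nu_j=\lceil\gamma n_j\log n_j\rceil\le n_j^2$. Then $\kappa_j=O(n_j^\gamma)$. By hypothesis, $r_n(\phi^*)=O(n^{-\beta})$ at every terminating member. Markov's inequality bounds the probability in (6) by $O(n_j^{\alpha-\beta})=O(n_j^{-2\gamma})$, so (6) holds. Lemma 3 gives a member at which, along a subsequence,
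$$r_{\nu_j}(\phi^*)\ge(1-o(1))\,n_j^{-\alpha}=(1-o(1))\Big(\frac{\gamma\log\nu_j}{\nu_j}\Big)^\alpha.$$

**Part (c).** We use the theorem of Silver (1980): a Borel equivalence relation on a Borel subset of a Polish space either has countably many classes or admits a Cantor set of pairwise inequivalent points. Having the same order is a Borel relation. Thus $\mathcal A$ contains a Cantor set $\mathcal K$ of rates with pairwise different orders.

Use (8), and choose $n_w$ and $\delta_w$ recursively, together with nonempty relatively clopen sets $\mathcal K_w\subset\mathcal K$. Start with $\mathcal K_\emptyset=\mathcal K$. Given $\mathcal K_w$, with $w$ of length $j-1$, take two distinct members $b,b'$, named so that $b'_n/b_n$ is unbounded. We have $b_n\ge b_1/\sqrt n$ and $b'_n\to0$. We can therefore choose a large $n_w$ such that $\delta_w=b'_{n_w}/2$ satisfies
$$\delta_w>j\max\big(b_{n_w},\,n_w^{-1/2}\big),$$
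and such that $\mu_w$ is as small as (4) requires. Inside $\mathcal K_w$, choose clopen neighborhoods $\mathcal K_{w0}$ of $b'$ and $\mathcal K_{w1}$ of $b$ such that
$$a_{n_w}>\delta_w\quad(a\in\mathcal K_{w0}),\qquad a_{n_w}<\delta_w/j\quad(a\in\mathcal K_{w1}).$$
By compactness, each $\theta$ has a rate $a^\theta\in\bigcap_j\mathcal K_{\theta_1\cdots\theta_j}$.

We claim that $|\phi_n-L^*|=O(a^\theta_n)$ almost surely throughout $\mathcal G$. Assume (9). If $\theta$ has no zero in positions $j$ and beyond, the error is zero. Otherwise let $i\ge j$ be the first such position. Then $n<2n_i$, and the two monotonicity assumptions give
$$|\phi_n-L^*|\le2\delta_i\le2a^\theta_{n_i}\le2\sqrt2\,a^\theta_{2n_i}\le2\sqrt2\,a^\theta_n.$$

Now let $\phi^*$ be any estimate. If its error fails to be $O(n^{-1/2})$ almost surely at some terminating member, comparison with $\psi$ proves the assertion. Otherwise (6) holds, because $\delta_j>jn_j^{-1/2}$. Lemma 3 then gives a member at which, almost surely, infinitely many $j$ with $\theta_j=1$ satisfy
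$$|\phi^*_{n_j}-L^*|\ge\delta_j/2\ge(j/2)\,a^\theta_{n_j}.$$
There $\phi$ attains the rate $a^\theta$ and $\phi^*$ does not. ∎

## 4. Proof of Theorem 3.

If two mean errors differ by a constant factor, the disagreement between the estimates has the order of the larger error. Disagreement can be observed. It tells us when an estimate at one sample size is accurate enough to judge both estimates at a smaller size.

Consider two consistent estimates $\phi,\psi$, evaluated on initial segments of the same sample. Define
$$\Delta_s=\mathbf E|\phi_s-\psi_s|,\qquad U_{st}=\mathbf E|\phi_s-\phi_t|,\qquad V_{st}=\mathbf E|\psi_s-\phi_t|.$$
Split $D_n$ into $N=\lfloor\sqrt n\rfloor$ blocks of size $N$. For $s,t\le N$, let $\hat\Delta_s,\hat U_{st},\hat V_{st}$ be the corresponding averages over blocks. Put $\eta=n^{-1/8}$, and let $E_n$ be the event that all these averages are within $\eta$ of their means. Hoeffding's inequality gives
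$$\mathbf P(E_n^c)\le6n\,e^{-8N\eta^2}.\tag{10}$$

Find the largest $s\in[2,N]$ for which some $t\in[s,N]$ satisfies
$$\hat\Delta_s\ge s(\hat\Delta_t+\eta),\tag{11}$$
and take the smallest such $t$. Declare $\phi$ the winner if $\hat U_{st}\le\hat V_{st}$, and $\psi$ otherwise. If (11) has no solution, declare $\phi$ the winner.

Suppose that one of the two mean errors is less than $1-\epsilon$ times the other at all sizes $s\ge s_0$. We may assume $s_0>16/\epsilon^2$. With $e_s=\max(r_s(\phi),r_s(\psi))$, the triangle inequality gives
$$0<\epsilon e_s\le|r_s(\phi)-r_s(\psi)|\le\Delta_s\le2e_s\qquad(s\ge s_0).\tag{12}$$
Consistency implies $\Delta_t\to0$, so there is a fixed $t_0\ge s_0$ with $s_0\Delta_{t_0}<\Delta_{s_0}$. For large $n$, on $E_n$, the pair $(s_0,t_0)$ satisfies (11). The selected pair thus has $t\ge s\ge s_0$.

For this pair, (11) gives $\eta\le\hat\Delta_s/2$, and hence $\hat\Delta_s\le2\Delta_s\le4e_s$ on $E_n$. Using (11) again,
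$$\max(\eta,\Delta_t)\le\hat\Delta_t+\eta\le4e_s/s.$$
By (12) at size $t$, we get $r_t(\phi)\le4e_s/(\epsilon s)$. Therefore
$$\max\big(|\hat U_{st}-r_s(\phi)|,\ |\hat V_{st}-r_s(\psi)|\big)\le r_t(\phi)+\eta\le\frac{8e_s}{\epsilon s}<\frac{\epsilon e_s}{2}.$$
By (12), the better estimate wins.

Compare every pair among $\phi^1,\ldots,\phi^K$ in this way, and let $k_n$ be the first index with the most wins. By (10), for large $n$, every member of $B$ defeats every nonmember except with probability at most $\exp(-n^{1/4})$. Each member then has at least $K-|B|$ wins, and each nonmember has at most $K-|B|-1$. So $k_n\in B$.

For the last assertion, the relation $\lim_n r_{n,k}/r_{n,l}\le1$ is a total preorder on the indices. Take $B$ to be its set of least elements, and apply the Borel–Cantelli lemma. ∎

## 5. Proof of Theorem 4.

For a positive integer $C$, let $\mathcal D_C$ be the set of distributions on $[0,1]^d\times\{0,1\}$ with joint density at most $C$. It is compact in the weak-star topology of $L_\infty$.

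For bounded measurable $f$, the map $P\mapsto\mathbf E_Pf(D_n)$ is continuous on $\mathcal D_C$. This is clear when $f$ is a product of bounded functions of single observations. Such products span a dense subspace of $L_1$, and the density of $D_n$ is at most $C^n$, so the general case follows by uniform approximation.

Let $\phi$ be the given consistent estimate, and put
$$\mathcal F_C=\{P\in\mathcal D_C:\ \mathbf E|\phi_n-\phi_m|\le C(a_n+a_m)\text{ for all }n,m\}.$$
These sets are compact, and they cover $\mathcal P$. Because $\phi$ is consistent also at points outside $\mathcal P$, letting $m\to\infty$ gives $|\mathbf E\phi_n-L^*|\le Ca_n$ on all of $\mathcal F_C$. So $L^*$ is continuous on $\mathcal F_C$.

Let $L_k$ be the Bayes error when only the cube of side $2^{-k}$ containing $X$ is observed. Each $L_k$ is continuous, and $L_k\downarrow L^*$ by martingale convergence. Dini's theorem yields
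$$\epsilon_{C,k}:=\sup_{\mathcal F_C}(L_k-L^*)\to0\qquad(k\to\infty),$$
with the supremum over an empty set taken as zero.

The difference $|h_n-L_{k(n)}|$ is at most the sum of the errors of the empirical probabilities of at most $2\sqrt n$ disjoint sets. By the Cauchy–Schwarz inequality, its mean is at most $\sqrt2\,n^{-1/4}$. Consequently
$$b_n=n^{-1/4}+\sum_{C\ge1}2^{-C}\epsilon_{C,k(n)}$$
tends to zero, and $r_n(h)\le2^Cb_n$ on $\mathcal F_C$. ∎

## 6. Conclusion.

Arbitrarily slow convergence does not prevent consistent estimates of the Bayes error from being compared and combined. One estimate can inherit the listed rates of countably many others at every fixed distribution. The cost is a factor 2 almost surely, or a logarithmic factor in the sample size for mean error, and in general neither cost can be reduced.

The proofs of Theorems 1 and 3 use only that $L^*$ is a bounded real number to which the competitors converge. They apply equally to any bounded functional, on any class of distributions where the competitors are consistent.

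These guarantees are asymptotic. The time at which false claims of accuracy are exposed depends on the unknown distribution, so the results do not provide finite-sample confidence intervals for $L^*$.
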